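# The Value of Stationarity in Distributionally Robust Balancing of Unstable Linear Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how long output feedback can keep an unstable linear system in a ball of radius $R$ when the noises are independent and zero-mean, with unknown laws in Wasserstein balls around Gaussian references. We treat every stabilizable, observable, time-invariant plant with spectral radius $\rho>1$, and let $R\to\infty$. With Gaussian process noise and possibly non-Gaussian measurement noise, the best worst-case mean exit time is $\Theta(R^2)$ over affine policies and $\exp\Theta(\ln^2R)$ over all policies. Requiring the noise to be stationary, rather than time-varying, multiplies the latter by $R^{\Theta(\ln\ln R)}$. We find the constants in both exponents under a generic condition on the eigenvalues. With one unstable eigenvalue, as in a linearized inverted pendulum, stationarity is worth $\sqrt{N!}$ up to powers of $R$, where $N=\lfloor\log_\rho R\rfloor$. A moving-horizon estimator that knows neither the references nor the radii attains these rates. If the process noise may also be non-Gaussian, in a ball of fixed positive radius, the optimal time is $\Theta(R^2)$ and stationarity is worth at most a constant factor.**

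## I. Introduction

This note concerns the time-invariant linear system
$$x_{t+1}=Ax_t+Bu_t+v_t,\qquad y_t=Cx_t+w_t,\qquad t\ge0,\tag{1}$$
with state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^m$, output $y_t\in\mathbb R^p$, process noise $v_t$ and measurement noise $w_t$. A policy $\pi$ sets $u_t=\pi_t(y_0,\dots,y_t)$ through Borel maps. Its performance at margin $R$ is the mean of the *balancing time*
$$\tau_R=\inf\{t\ge0:\|x_t\|>R\}.$$

**Assumption 1.** *The pair $(A,B)$ is stabilizable, $(A,C)$ is observable, and $A$ has spectral radius $\rho>1$.*

We use the noise model of Schöbi, Lanzetti, Dörfler, D'Andrea and Terpin [1]. For $z\in\{\mathrm x,v,w\}$, let $\mathcal W_z$ consist of the zero-mean laws within 2-Wasserstein distance $r_z$ of a reference $\mathcal N(0,\widehat\Sigma_z)$.

**Assumption 2.** *The initial state and all noise terms are independent, with laws in the corresponding balls. Moreover, $\widehat\Sigma_z\succ0$, $r_w>0$, and $r_{\mathrm x},r_v\ge0$.*

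In the *stationary* ambiguity set $\mathcal W$, all $v_t$ share one law and all $w_t$ share one law. In the *nonstationary* set $\mathcal W^\dagger\supseteq\mathcal W$, the laws may depend on $t$. The guaranteed balancing times are
$$\mathcal T(R)=\sup_\pi\inf_{\mathbb P\in\mathcal W}\mathbb E[\tau_R],\qquad \mathcal T^\dagger(R)=\sup_\pi\inf_{\mathbb P\in\mathcal W^\dagger}\mathbb E[\tau_R].\tag{2}$$
Following [1], we call the player who picks $\pi$ the engineer, and the player who picks $\mathbb P$ the Devil. Our main result concerns an unreliable sensor.

**Assumption 3.** *Only the Gaussian members of $\mathcal W_v$ are admitted.*

This is automatic if $r_v=0$. We drop it in Section II-D.

> **Contributions.** *Under Assumptions 1–3, we determine $\mathcal T^\dagger$ up to powers of $R$ and prove that $\mathcal T/\mathcal T^\dagger$ outgrows every power of $R$. For generic plants we find the leading constant of $\ln(\mathcal T/\mathcal T^\dagger)$. We construct policies that attain these rates and show that affine policies guarantee only order $R^2$. Without Assumption 3, we show that the process-noise radius sets the balancing time.*

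### A. Why study the balancing time?

The experiments in [1] judge a robust controller by two numbers: its quadratic cost, and how long it balances an inverted pendulum. The theory there concerns the first number. Linear policies are optimal for it, and the worst-case noise is Gaussian. Stationarity lowers the cost over a finite horizon, but [1] expects this advantage to vanish over an infinite one, where the worst case is time-invariant anyway [3].

We ask what stationarity is worth for the second number. The balancing time depends on rare events, which second moments do not determine, and all three conclusions change.

### B. Related work

Optimality of linear policies for quadratic cost was proved for time-varying laws in [2], [3], and for stationary laws in [1]. Fiechtner and Blanchet [4] use a common law to learn an unknown mean, and show that affine policies can then be suboptimal. Our means are known, and our gain does not come from learning.

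Residence-time control under a known Gaussian law goes back to Zabczyk [5] and to Meerkov and Runolfsson [6]. Exit in polynomial time through one large jump is classical for heavy-tailed noise [7]. Sahai and Mitter [8] relate the state tails of an unstable plant to the probability that errors persist over time. Robust filters have guarantees under small contamination [9] and, for nonexplosive dynamics, under a constant fraction of corruptions [10]. We know of no earlier analysis of (2).

Several ingredients are borrowed. The logarithmic loss in our estimator is that of Student's $t$ smoothing [11]. Splitting the corruptions between two trajectories is the minimum-distance argument of secure estimation [12], which we combine with Le Cam's two-point method [13]. The new ingredient is a score that detects when one law must supply outliers at many scales.

**Motivating example.** The following computation is heuristic; Theorem 1(c) is its rigorous form. Take $x_{t+1}=2x_t+u_t+v_t$, $y_t=x_t+w_t$ and $R=2^N$. Two trajectories that start a unit apart are $2^j$ apart after $j$ steps. If the sensor reports one of them at even times and the other at odd times, the engineer cannot tell which is real. Either explanation requires about $N/2$ outliers.

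*Nonstationary setting.* At step $j$, the Devil spends the whole budget on an outlier of size $2^j$, which then has probability about $4^{-j}$. The attack succeeds with probability about $\prod_{j\le N}2^{-j}\approx2^{-N^2/2}$.

*Stationary setting.* One law must contain all $N$ outlier sizes, so each gets a share $1/N$ of the budget. The success probability drops by $N^{-N/2}$.

*Discussion.* To turn this into a gain, the engineer needs one policy that charges the factor $N^{-N/2}$ to every stationary law, however that law allocates its budget.

## II. Theoretical Result

### A. The value of stationarity

Write $\ell=\ln R$. Let $E$ be the real spectral subspace of $A$ for the eigenvalues with $|\lambda|>1$, and let $A^{-j}$ denote inverse powers on $E$. For $e\in E$, define
$$D_j(e)=\|CA^{-j}e\|,\qquad I(e)=\sum_{j\ge0}\ln_+D_j(e),\qquad I(R)=\min_{e\in E,\ \|e\|=R}I(e),$$
where $\ln_+=\max\{\ln,0\}$. Thus $D_j(e)$ is the output that a present deviation $e$ produced $j$ steps ago.

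We call $A$ *nonresonant* if no ratio of two distinct unstable eigenvalues is a root of unity. This is the classical condition of nonpathological sampling [14], and it holds for almost every $A$.

> **Theorem 1 (Value of stationarity).** *Under Assumptions 1–3, the following hold as $R\to\infty$.*
>
> *(a) For every plant, $I(R)=\Theta(\ell^2)$ and*
> $$\ln\mathcal T^\dagger(R)=I(R)+O(\ell),\qquad \ln\frac{\mathcal T(R)}{\mathcal T^\dagger(R)}=\Theta(\ell\ln\ell).$$
> *(b) If $A$ is nonresonant, then*
> $$\ln\mathcal T^\dagger(R)\sim\frac{\ell^2}{2\ln\rho},\qquad \ln\frac{\mathcal T(R)}{\mathcal T^\dagger(R)}\sim\frac{\ell\ln\ell}{2\ln\rho}.$$
> *(c) If $\dim E=1$ and $N=\lfloor\log_\rho R\rfloor$, then*
> $$\mathcal T^\dagger(R)=\rho^{N^2/2}e^{O(\ell)},\qquad \mathcal T(R)=\sqrt{N!}\,\rho^{N^2/2}e^{O(\ell)}.$$
> *(d) If only affine policies are allowed, even time-varying ones that depend on $R$, both values in (2) are $\Theta(R^2)$.*

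**Worst-case laws.** If all noises are Gaussian, a stabilizing linear controller balances for time $e^{\Omega(R^2)}$, by a union bound. The worst case is therefore not Gaussian. The radius $r_w$ affects only the $O(\ell)$ terms in (a)–(c).

**Order of play.** The laws in our upper bound for (a)–(c) do not depend on the policy. To the stated precision, the engineer would gain nothing from being told the law.

**Resonance.** Part (b) needs a hypothesis. For $A=\rho\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and $C=[1\ \ 0]$, a deviation along a coordinate axis is seen only every other step. Hence $I(R)=\ell^2/(4\ln\rho)+O(\ell)$.

### B. Technical tools

Throughout, $R$ is large. The constants $c,b>0$ and those in $O(\cdot)$ may depend on the plant, the references, the radii, and the parameters $\eta,\varepsilon$ below. They never depend on $R$, the policy or the noise law. Every law in $\mathcal W_w$ has second moment at most $\sigma^2=\big(r_w+\sqrt{\operatorname{tr}\widehat\Sigma_w}\big)^2$.

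Fix $\theta\in(0,1)$ and a norm $|\cdot|$ on $E$ with $|A^{-1}e|\le\theta|e|$ and $|e|\ge\max\{\|e\|,\|Ce\|\}$. Put $a_j(e)=|A^{-j}e|$. For every $\varepsilon>0$,
$$D_j\le a_j,\qquad a_{j+1}\le\theta a_j,\qquad a_j(e)\ge c\|e\|(\rho+\varepsilon)^{-j}.\tag{3}$$
So if $\|e\|=O(R)$, then $k(e)=\#\{j:D_j(e)>1\}$ is $O(\ell)$. It follows that $I(R)=O(\ell^2)$, and that multiplying $R$ by a constant changes $I(R)$ by $O(\ell)$. Also, $I(R)$ is nondecreasing.

For $\eta\in(0,1]$, call $j$ *$\eta$-visible* for $e\ne0$ if $D_j(e)\ge\eta a_j(e)$. Define
$$V_\eta(R)=\min_{e\in E,\ \|e\|\ge R/2}\#\{j:\ a_j(e)\ge1\text{ and }j\text{ is }\eta\text{-visible}\}=O(\ell).$$

**Lemma 1.** *(a) There is $\eta$ such that, for every $e\ne0$, any $n$ consecutive indices include an $\eta$-visible one.*

*(b) If $A$ is nonresonant and $\varepsilon\in(0,1)$, there are $\eta,h$ such that, for every $e\neq0$, at most $\varepsilon h$ of any $h$ consecutive indices fail to be $\eta$-visible.*

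*Proof.* Replacing $e$ by a multiple of $A^{-j}e$, we may assume that the indices start at $0$ and $|e|=1$. By observability, $\max_{j<n}D_j/a_j$ is positive. It is continuous on the unit sphere, so compactness gives (a).

For (b), fix $q\ge1$. The map $\lambda\mapsto\lambda^{-q}$ is injective on the unstable spectrum and has nonzero derivative there. Hence $A|_E$ is a polynomial in $(A|_E)^{-q}$. By Cayley–Hamilton and observability, $D_j(e)$ cannot vanish on an $n$-term arithmetic progression with difference $q$.

Szemerédi's theorem [16] gives $h$ such that every subset of $\{0,\dots,h-1\}$ with more than $\varepsilon h$ elements contains an $n$-term progression. So the $(\lfloor\varepsilon h\rfloor+1)$-th smallest of the ratios $D_j/a_j$, $j<h$, is positive. Compactness again provides $\eta$. ∎

The next lemma says that the output cannot linger at small sizes. Its counting step is Szemerédi's cube lemma [15].

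**Lemma 2.** *If $\|e\|\le2R$ and $S\ge2$, the set $Z=\{j:1<D_j(e)\le S\}$ has $O(\ell^{1-2^{-n}}\ln S)$ elements.*

*Proof.* Let $\mu_1,\dots,\mu_d$ be the eigenvalues of $(A|_E)^{-1}$, with multiplicity, so $|\mu_i|\le\theta$. For positive integers $q_i$, the characteristic polynomial divides $\prod_i(\zeta^{q_i}-\mu_i^{q_i})$. Hence $\prod_i(A^{-q_i}-\mu_i^{q_i})=0$ on $E$. Expanding the product gives
$$D_{j+q_1+\dots+q_d}\le2^d\theta^{\min_iq_i}\max_{U\subsetneq\{1,\dots,d\}}D_{j+\sum_{i\in U}q_i}.$$
Choose $q=O(\ln S)$ with $2^d\theta^qS\le1$. Then $Z$ contains no cube $j+\{0,q_1\}+\dots+\{0,q_d\}$ with all $q_i\ge q$.

By (3), $Z\subseteq\{0,\dots,H-1\}$ with $H=O(\ell)$. If a subset $Y$ of this interval has $z\ge2$ elements, some $q'\ge1$ satisfies $|Y\cap(Y-q')|\ge z^2/(4H)$. Starting from $z\ge4H^{1-2^{-d}}$, this step can be repeated $d$ times and produces a cube in $Y$. If $Y$ lies in one residue class modulo $q$, the sides of the cube are at least $q$. Thus each residue class contains fewer than $4H^{1-2^{-d}}$ points of $Z$. ∎

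Finally, we reduce balancing to estimation.

**Lemma 3.** *There is $\gamma>0$, depending only on the plant, with the following property. Suppose that $M=O(\ell)$ and that a causal estimator satisfies, for every policy and every law in the ambiguity set,*
$$\mathbb P(\|\hat x_t-x_t\|>\gamma R)+\mathbb P(\|v_t\|>\gamma R)\le f\qquad\text{for all }t\ge M.$$
*Then some policy guarantees $\mathbb E[\tau_R]\ge1/(8f)$.*

*Proof.* Use $u_t=F\hat x_t$ with $A+BF$ stable. For $t<M$, take $\hat x_t$ from a stable linear observer, whose mean squared error is $O(1)$. We have
$$x_{t+1}=(A+BF)x_t+BF(\hat x_t-x_t)+v_t.$$
For small $\gamma$, therefore, $\|x_t\|\le R$ whenever $x_0$, all earlier estimation errors and all earlier $v_s$ have norm at most $\gamma R$. Chebyshev's inequality and a union bound give $\mathbb P(\tau_R\le H)\le O(\ell/R^2)+Hf$. This is at most $1/2$ for $H=\lfloor1/(4f)\rfloor$. ∎

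### C. Proof of Theorem 1

We bound (2) from above by an attack and from below by an estimator, and then compare the bounds.

**Upper bound.** Let $e\in E$ with $\|e\|=3R$, and write $k=k(e)$. We show that
$$\ln\mathcal T^\dagger\le I(e)+O(\ell),\qquad \ln\mathcal T\le I(e)+\tfrac12k\ln k+O(\ell).\tag{4}$$

Choose $H=O(\ell)$ with $a_H(e)\le1$. Put $\Delta_j=CA^{-j}e$ and $Z=\{1\le j\le H:D_j>1\}$. Divide time into blocks of $H+1$ steps, and consider the block $t-H-1,\dots,t-1$. The shift
$$v_{t-H-1}\mapsto v_{t-H-1}+A^{-H}e,\qquad w_{t-j}\mapsto w_{t-j}-\Delta_j\quad(1\le j\le H)\tag{5}$$
leaves all outputs and inputs before time $t$ unchanged, by induction. It moves $x_t$ by $e$. Hence either a noise realization or its shift has $\|x_t\|>R$.

Let $g$ be the density of the block's noise $\xi$, and let $\Delta$ be the shift. Conditionally on all earlier noise,
$$\mathbb P(\|x_t\|>R)\ge\tfrac12\Omega,\qquad \Omega=\int\min\{g(\xi),g(\xi+\Delta)\}\,d\xi.$$
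If all blocks have the same law, then $\mathbb E[\tau_R]\le2(H+1)/\Omega$.

The Devil leaves $x_0$ and $v$ at their references, and adds independent symmetric jumps to the reference measurement noise. Let $\delta=\min\{1/4,r_w^2/2\}$.

- *Nonstationary:* at time $t-j$, for $j\in Z$, the jump takes each of the values $\pm\Delta_j$ with probability $q_j=\delta/D_j^2$.
- *Stationary:* at every time, the jump takes each of the values $\pm\Delta_j$, $j\in Z$, with probability $q_j=\delta/(kD_j^2)$.

Otherwise the jump is zero. Its second moment is at most $r_w^2$, so the laws are admissible. A nonzero jump has probability at most $1/2$.

Let $\varphi$ be the reference density of $w$, and $g_j$ the density of $w_{t-j}$. For $j\in Z$, we have two choices of lower bounds:
$$\begin{aligned}&g_j(w)\ge q_j\varphi(w-\Delta_j)&&\text{and}\quad g_j(w-\Delta_j)\ge\tfrac12\varphi(w-\Delta_j);\\ &g_j(w)\ge\tfrac12\varphi(w)&&\text{and}\quad g_j(w-\Delta_j)\ge q_j\varphi(w).\end{aligned}$$
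Use the first on a subset $Z_1$ and the second on $Z_2=Z\setminus Z_1$. Every other noise term is shifted by at most $1$, so its Gaussian component contributes an overlap of at least $c$. Thus
$$\Omega\ge c^{H+1}\min\Big\{\prod_{j\in Z_1}q_j,\ \prod_{j\in Z_2}q_j\Big\}.$$
A greedy partition makes the two products agree within a factor $\max_jq_j^{-1}=e^{O(\ell)}$. Therefore $\Omega\ge e^{-O(\ell)}\prod_{j\in Z}q_j^{1/2}$, which gives (4).

**Lower bound.** Apply Theorem 3 of Section III with tolerance $\gamma R$, and then Lemma 3. Under Assumption 3, $\mathbb P(\|v_t\|>\ell^2)\le e^{-c\ell^4}$ is negligible. For each fixed $\eta$, we obtain
$$\ln\mathcal T^\dagger\ge I(R)-O(\ell),\qquad \ln\mathcal T\ge I(R)+\tfrac12V_\eta(\gamma R)\ln\ell-O(\ell).\tag{6}$$

**Tightness.** Let $e^*$ attain $I(3R)$. Combining (4) and (6) gives $\ln\mathcal T^\dagger=I(R)+O(\ell)$ and
$$\tfrac12V_\eta(\gamma R)\ln\ell-O(\ell)\le\ln\frac{\mathcal T}{\mathcal T^\dagger}\le\tfrac12k(e^*)\ln\ell+O(\ell).\tag{7}$$
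By (3) and Lemma 1(a), $I(R)\ge c\ell^2$, and $V_\eta(\gamma R)\ge c\ell$ for some $\eta$. This proves (a).

If $\dim E=1$, both $D_j(e)$ and $a_j(e)$ are positive constant multiples of $\|e\|\rho^{-j}$. For small $\eta$, both counts in (7) equal $N+O(1)$, and $I(R)=\ell^2/(2\ln\rho)+O(\ell)$. Stirling's formula gives (c).

For (b), take $e$ proportional to a nonzero real or imaginary part of a dominant eigenvector. Then $D_j=O(R\rho^{-j})$, so
$$I(R)\le\ell^2/(2\ln\rho)+O(\ell).\tag{8}$$
Put $N=\ell/\ln\rho$. By (3) and Lemma 1(b), for every $\varepsilon\in(0,1)$ there is $\eta$ such that
$$V_\eta(\gamma R)\ge\frac{(1-\varepsilon)\ell}{\ln(\rho+\varepsilon)}-O(1),\qquad \sum_{j<N}\ln_+D_j(e)\ge\frac{(1-\varepsilon)\ell^2}{2\ln(\rho+\varepsilon)}-O(\ell)\tag{9}$$
for all $\|e\|\ge R$. Letting $\varepsilon\to0$ gives the asymptotics of $I(R)$ and the required lower bound in (7).

It remains to show $k(e^*)\le(1+o(1))N$. Suppose that $k(e^*)>(1+2\alpha)N$ for a fixed $\alpha>0$ and arbitrarily large $R$. Then $a_j(e^*)>1$ for some $j\ge(1+2\alpha)N-1$. By (3), $a_j(e^*)\ge\theta^{1-\alpha N}$ for all $N\le j\le(1+\alpha)N$. By Lemma 1(a), these indices add at least $c\alpha^2\ell^2-O(\ell)$ to the sum in (9). For small $\varepsilon$, this contradicts (8) at margin $3R$.

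Part (d) is proved in Appendix A. ∎

### D. On the Gaussian assumption

One large process disturbance can end the balancing before any policy reacts. Some restriction like Assumption 3 is therefore necessary.

> **Theorem 2 (Heavy-tailed process noise).** *Suppose that only Assumptions 1 and 2 hold.*
>
> *(a) For fixed $r_v>0$,*
> $$\frac{c_0}{r_v^2}\le\liminf_{R\to\infty}\frac{\mathcal T^\dagger(R)}{R^2}\le\limsup_{R\to\infty}\frac{\mathcal T(R)}{R^2}\le\frac8{r_v^2}.$$
> *Affine policies guarantee at most $(b_0+o(1))R^2/r_w^2$. The constants $c_0,b_0>0$ depend only on the plant.*
>
> *(b) Uniformly in $r_v\in(0,1]$,*
> $$\ln\mathcal T^\dagger(R)=\min\{I(R),\,2\ln(1/r_v)\}+O(\ell).$$
> *If $r_v\le e^{-I(R)}$, all conclusions of Theorem 1 hold.*

*Proof.* Add to the reference process noise a symmetric jump of norm $2R$, occurring with probability $r_v^2/(4R^2)$. One of its two signs causes an exit. Hence $\mathcal T\le8R^2/r_v^2$.

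Optimal coupling with the reference shows that every law in $\mathcal W_v$ satisfies
$$\mathbb P(\|v\|>\beta)\le be^{-c\beta^2}+4r_v^2/\beta^2.\tag{10}$$
Inserting (10) in the proof of (6) adds only $O(r_v^2)$ to $f$. Together with (4), which remains valid, this proves (b). For its last claim, note that $r_v^2\le e^{-2I(R)}$ is negligible, and that Appendix A does not use Assumption 3.

For the lower bound in (a), consider the last $3n$ outputs and a threshold $\beta$. From a countable dense family of trajectories with process noise bounded by $\beta$, select the first with at most one output residual of norm $\ge2\beta$. If there is none, output $0$.

Suppose that, in the window, all true $\|v_s\|\le\beta$ and at most one $\|w_s\|$ exceeds $\beta$. Then the selection succeeds. The selected and true noiseless outputs differ by at most $3\beta$ at all but two times, hence at $n$ consecutive times. By observability, the estimation error is at most a plant constant times $\beta$.

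Take $\beta$ to be a small multiple of $R$, determined by the plant. By (10) and independence, the supposition fails with probability at most $12nr_v^2/\beta^2+O(R^{-4})$. Lemma 3 gives the lower bound. The claim on affine policies is proved in Appendix A. ∎

**Discussion.** With all radii fixed and positive, as in [1], the sensor radius drops out of the optimal order. Affine policies lose at least a constant times $r_w^2/r_v^2$.

## III. Control Method

We now construct the estimator behind (6). Fix a tolerance $R$, a noise bound $L=\ell^2$, and a window $M=\lceil K\ell\rceil$, where $K$ is a large constant. Let $\nu$ be a positive integer with $\theta^\nu\le1/2$.

A *profile* is a sequence $d=(d_0,\dots,d_M)$ whose entries are zero or powers of two in $[1,R^2]$. Its nonzero entries must be nonincreasing, with each value used at most $\nu$ times. Let $\mathcal D$ be the set of all profiles in the stationary setting, and let $\mathcal D=\{0\}$ in the nonstationary one. Residuals $\omega=(\omega_0,\dots,\omega_M)$ receive the score
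$$\Psi(\omega)=\max_{d\in\mathcal D}\prod_{j=0}^M\psi_{d_j}(\|\omega_j\|),$$
where
$$\psi_0(s)=1+s^2,\qquad \psi_d(s)=1+s^2+\ell\min\{d^2,s^4/d^2\}\quad(d>0).$$
The last term charges an extra factor of order $\ell$ for each outlier in a geometrically growing sequence.

> **Algorithm 1** (Estimate at time $t\ge M$)
>
> 1. A candidate consists of $\tilde x_{t-M}\in\mathbb R^n$ and disturbances $\tilde v_{t-M},\dots,\tilde v_{t-1}$ of norm at most $L$. Propagate it through (1) with the applied inputs.
> 2. Score its residuals $\omega_j=y_{t-j}-C\tilde x_{t-j}$ by $\Psi$.
> 3. From a fixed countable dense family, select the first candidate whose score is at most twice the infimum. Return $\hat x_t=\tilde x_t$.

Since $\Psi$ is continuous and at least $1$, this defines a Borel estimator. It uses only the plant and $R$.

> **Theorem 3 (Estimation error).** *Under Assumptions 1 and 2, there is $K$, depending only on the plant, such that the following holds. For fixed $\eta\in(0,1]$, large $R$, any policy and any $t\ge M$,*
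> $$\mathbb P(\|\hat x_t-x_t\|\ge R)\le e^{-\Gamma+O(\ell)}+M\sup_s\mathbb P(\|v_s\|>L),$$
> *where*
>
> *(a) $\Gamma=I(R)$, for the nonstationary score and every $\mathbb P\in\mathcal W^\dagger$;*
>
> *(b) $\Gamma=I(R)+\frac12V_\eta(R)\ln\ell$, for the stationary score and every $\mathbb P\in\mathcal W$.*

The proof uses a deterministic fact: distant trajectories cannot both have low scores.

**Lemma 4.** *There is $K$, depending only on the plant, such that the following holds for fixed $\eta$ and large $R$. If $\|z_{j-1}-Az_j\|\le2L$ for $1\le j\le M$ and $\|z_0\|\ge R$, then*
$$\ln\Psi(Cz_0/2,\dots,Cz_M/2)\ge2\Gamma-O(\ell).$$

### A. Proof of Theorem 3

**Moment step.** Let $\mathbf w=(w_t,\dots,w_{t-M})$. In case (a), independence gives $\mathbb E\Psi(\mathbf w)\le(1+\sigma^2)^{M+1}=e^{O(\ell)}$.

In case (b), summing two geometric series shows that every profile satisfies
$$\sum_{j:\,d_j>0}\min\{d_j^2,s^4/d_j^2\}\le3\nu s^2\qquad(s\ge0).$$
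Because all $w_{t-j}$ have the *same* law, we may take the expectation of this inequality under that law. Using $1+x\le e^x$, we get
$$\mathbb E\prod_j\psi_{d_j}(\|w_{t-j}\|)\le(1+\sigma^2)^{M+1}e^{3\nu\sigma^2\ell}.$$
This is the only use of stationarity.

A profile is determined by its support and the multiplicities of its values. Hence $|\mathcal D|\le2^{M+1}(\nu+1)^{1+2\log_2R}=e^{O(\ell)}$. Bounding the maximum by the sum gives $\mathbb E\Psi(\mathbf w)\le e^{O(\ell)}$ in this case too.

**Comparison step.** Suppose that all $\|v_s\|\le L$ in the window. The true trajectory is then a candidate, with residuals $\mathbf w$. So the selected residuals satisfy $\Psi(\omega)\le2\Psi(\mathbf w)$.

The differences $z_j=x_{t-j}-\tilde x_{t-j}$ satisfy $\|z_{j-1}-Az_j\|\le2L$ and $Cz_j=\omega_j-w_{t-j}$. For each $j$, one of the two residuals has norm at least $\|Cz_j\|/2$. Every $\psi_d$ is nondecreasing and at least $1$, so
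$$2\Psi(\mathbf w)^2\ge\Psi(\mathbf w)\Psi(\omega)\ge\Psi(Cz_0/2,\dots,Cz_M/2).$$
If $\|z_0\|\ge R$, Lemma 4 gives $\Psi(\mathbf w)\ge e^{\Gamma-O(\ell)}$. Markov's inequality and the moment step finish the proof. ∎

### B. Proof of Lemma 4

Scaling $z$ down preserves the bound on its increments and does not raise the score. So assume $\|z_0\|=R$. Write $z_j=z_j^u+z_j^0$, with components in $E$ and in the complementary spectral subspace. Set
$$e=z_0^u,\qquad s=\max_{j\le M/2}\|z_j^0\|,\qquad S_0=e^{(\ln\ell)^2},\qquad S=\max\{s,S_0\}.$$
Note that $S_0$ outgrows every power of $\ell$.

**Older half of the window.** Suppose $s>S_0$. Powers of $A$ grow at most polynomially on the complementary subspace. Propagating forward from any $j>M/2$ therefore gives $s\le\ell^{O(1)}(\|z_j\|+1)$. By observability,
$$\|z_j\|=O\Big(L+\max_{0\le i<n}\|Cz_{j-i}\|\Big).$$
Thus any $n$ consecutive indices in $(M/2,M]$ include one with $\|Cz_j\|\ge2\sqrt s$. Consequently,
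$$\sum_{j>M/2}\ln\psi_0(\|Cz_j\|/2)\ge\frac M{4n}\ln S\qquad\text{if }S>S_0.\tag{11}$$
If $S\ge\sqrt R$, this is at least $K\ell^2/(8n)$, which exceeds $2\Gamma$ for large $K$. We may therefore assume $S<\sqrt R$, so that $R/2\le\|e\|\le2R$.

**Recent half of the window.** Take $K$ so large that $a_j=a_j(e)<1$ for $j\ge M/2$. Since $A^{-1}$ is a contraction for $|\cdot|$, we have $\|z_j^u-A^{-j}e\|=O(L)$. Hence a plant constant $b_1\ge1$ satisfies
$$\|Cz_j\|\ge D_j(e)-b_1S\qquad(j\le M/2).$$
Whenever $D_j>2b_1S$, it follows that $\|Cz_j\|/2\ge D_j/4$. Every choice of $d_j$ then gives $\psi_{d_j}(\|Cz_j\|/2)\ge D_j^2/16$.

In the stationary case, let $G$ be the set of $\eta$-visible indices with $\eta a_j>2b_1S$. For $j\in G$, let $d_j$ be the largest power of two not exceeding $\eta a_j/4$. Set $d_j=0$ elsewhere. By (3), this is a profile. For $j\in G$, we have $D_j>2b_1S$ and $\|Cz_j\|/2\ge d_j$, so
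$$\psi_{d_j}(\|Cz_j\|/2)\ge\ell d_j^2\ge\ell(\eta/8)^2D_j^2.$$
Only $O(\ln S)$ indices have $1\le a_j\le2b_1S/\eta$. Thus $|G|\ge V_\eta(R)-O(\ln S)$. In the nonstationary case, take $d=0$ and $G=\emptyset$.

Let $Z=\{j:1<D_j\le2b_1S\}$. Sum the bounds above and use $I(e)\ge I(R/2)\ge I(R)-O(\ell)$. In both cases,
$$\sum_{j\le M/2}\ln\psi_{d_j}(\|Cz_j\|/2)\ge2\Gamma-O(\ell)-\Lambda,\qquad \Lambda=2|Z|\ln(2b_1S)+O(\ln S\ln\ell).$$

**Absorbing the loss.** If $S=S_0$, Lemma 2 gives $\Lambda=O\big(\ell^{1-2^{-n}}(\ln\ell)^4\big)=O(\ell)$, and the older half contributes a nonnegative amount.

If $S>S_0$, then $|Z|\le k(e)=O(\ell)$. For large $R$ this gives $\Lambda\le b_2\ell\ln S$, where $b_2$ depends only on the plant and not on $K$. For $K\ge4nb_2$, the term (11) absorbs $\Lambda$. ∎

## IV. Conclusion

For unstable time-invariant plants with Gaussian process noise and an ambiguous sensor, stationarity lengthens the guaranteed balancing time by more than any power of the margin. An undetected fall needs outliers at many scales, and a single law must divide its budget among them.

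The results are asymptotic and concern linear dynamics with unconstrained inputs. We have not determined the $O(\ln R)$ terms, which may dominate the gain at practical margins, or the constant in the gain for resonant plants. Algorithm 1 involves a nonconvex search, and we make no claim about its efficiency.

## Appendix A. Affine Policies

This appendix uses only Assumptions 1 and 2.

**Lower bound.** A stable linear observer satisfies the hypothesis of Lemma 3 with $f=O(R^{-2})$ over $\mathcal W^\dagger$. The resulting policy is linear and guarantees $cR^2$.

**Upper bound.** Fix an affine policy. Let $\Phi^v_{t,s}$ and $\Phi^w_{t,s}$ be the coefficients of $v_s$ and $w_s$ in $x_t$. Fix a unit vector $e\in E$, and choose $H=O(\ell)$ with $a_H(e)\le R^{-2}$. The shift (5) shows that, for $t>H$,
$$e=\Phi^v_{t,t-H-1}A^{-H}e-\sum_{j=1}^H\Phi^w_{t,t-j}CA^{-j}e.$$
Since $D_j(e)\le|e|\theta^j$, every such $t$ satisfies one of the following, for a plant constant $c_1>0$:

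1. $\|\Phi^v_{t,t-H-1}\|\ge R^2/2$.
2. For some $j\le H$ and $i\le p$, the $i$-th column of $\Phi^w_{t,t-j}$ has norm at least $c_1\theta^{-j/2}$.

The Devil keeps $x_0$ and $v$ at their references and adds i.i.d. jumps to the reference measurement noise. Each label $(i,j)$, with $i\le p$ and $1\le j\le H$, occurs with probability $q=c_2r_w^2/R^2$. It produces a jump of size $2R\theta^{j/2}/c_1$ along coordinate $i$, with an independent fair sign. Because $\sum_j\theta^j<\infty$, this stationary law is admissible for a small plant constant $c_2$ and large $R$.

Divide time into blocks of $H+\lceil1/q\rceil$ steps. Each block has $\lceil1/q\rceil$ target times $t$ for which $t-H-1,\dots,t-1$ all lie in the block. Condition on the noise before the block.

If some target satisfies alternative 1, then $x_t$ has an independent Gaussian component with standard deviation at least $cR^2$ in some direction. An exit then has probability $1-O(1/R)$.

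Otherwise, assign to each target a source time $t-j$ and a label $(i,j)$ from alternative 2. Distinct targets receive distinct pairs. Labels at one time are mutually exclusive, and different times are independent. So at least one assigned pair occurs with probability at least $1-\exp(-1)$. Given the labels, flipping the sign of that jump moves the target state by at least $4R$. One of the two signs therefore causes an exit.

In either case, the block causes an exit with conditional probability at least $1/4$. Hence
$$\mathbb E[\tau_R]\le4(H+\lceil1/q\rceil)=(4/c_2+o(1))R^2/r_w^2.\qquad∎$$
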